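# On the optimality of maximum likelihood for totally positive distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate total positivity (MTP₂) is a shape constraint for ordinal data under which maximum likelihood estimation is a convex problem with no tuning parameters. Existing risk bounds concern two-way tables in which every cell is well sampled, and they apply to a box-constrained modification of the estimator. We determine, up to logarithmic factors, the worst-case squared Hellinger risk of the unmodified maximum likelihood estimator over all MTP₂ distributions on $\{1,\dots,k\}^d$, for every fixed $d\ge2$. For sample sizes $k\le n\le c_dk^d$, this risk is $(k/n)^{4/(d+3)}$ if $d\le5$ and $(k/n)^{2/(d-1)}$ if $d\ge6$. The minimax risk is the same in the first case and is $(k/n)^{3/(d+1)}$ in the second. Maximum likelihood is therefore rate optimal exactly in dimensions up to five. Our main tool dominates an MTP₂ distribution, outside a set of negligible mass, by a polylogarithmic number of monotone images of independent bits.

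**Keywords:** total positivity, shape constraints, maximum likelihood, supermodular functions, minimax rates, distribution learning.

## 1 Introduction

Ratings, survey responses and discretized measurements produce distributions on a grid $[k]^d$, $[k]=\{1,\dots,k\}$, whose axes are ordered. Without further assumptions, learning such a distribution takes on the order of $k^d$ observations. Shape constraints offer a way to reduce this cost without a parametric model. We study *multivariate total positivity of order two*, or MTP₂, which requires
$$p(x)p(y)\le p(x\wedge y)\,p(x\vee y)\qquad\text{for all }x,y, \tag{1}$$
where $\wedge$ and $\vee$ act coordinatewise [14]. This is the lattice condition of statistical physics [9] and the affiliation condition of auction theory [18]. It leaves the marginals unrestricted and allows arbitrarily strong positive dependence.

The natural estimator under (1) is the maximum likelihood estimator (MLE). Its computation and structure have been studied for binary variables [2, 17], for bivariate data [19], and in combination with log-concavity [20]. Much less is known about its risk.

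The closest result is due to Hütter, Mao, Rigollet and Robeva [13], building on their work on Monge matrices [12]. For $d=2$ they obtain the squared Hellinger rate $k/n+n^{-2/3}$, up to logarithms and a factor that depends on the log-odds ratios of the table. They assume that the sample is large enough to populate every cell, and they maximize the likelihood under an additional box constraint. They leave open the extension to general dimension, the role of the pointwise bounds on the density, and the behavior of the original MLE. The regression results of [8] hold in any dimension, but they constrain mixed differences of all orders, whereas (1) constrains only those of order two.

General theory does not say whether the MLE should be optimal, since it can fail on rich classes [4]. It is nearly optimal in every dimension for isotonic regression [11] and for log-concave densities [15]. For convex regression, least squares is suboptimal from dimension five onward [16].

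We settle this question for the full MTP₂ class, with no smoothness assumption and no bounds on the cell probabilities. We find the rate of the MLE and the minimax rate in every fixed dimension, and show that they agree if and only if $d\le5$. In all dimensions, the MLE reaches a fixed accuracy from a sample of size nearly linear in $k$.

The main difficulty is that an MTP₂ distribution can concentrate near an unknown lower-dimensional set, with different groups of coordinates tied together at different scales. We handle this with monotone maps, called *charts*, that transport independent bits to the grid. In a chart, a bounded supermodular function has a hierarchical expansion whose coefficients can be bounded by telescoping.

Section 2 sets up the problem and states the main theorem. Section 3 develops charts and their expansions, and Section 4 derives the risk bounds. Section 5 lists open questions. The longer proofs are in the appendix.

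## 2 Maximum likelihood under total positivity

Fix $d\ge2$ and let $k,n\ge2$. Let $\mathcal P$ be the set of probability mass functions on $[k]^d$ that satisfy (1). Given an i.i.d. sample $X^1,\dots,X^n$ from $p\in\mathcal P$, define
$$\hat p\in\arg\max_{q\in\mathcal P}\sum_{i=1}^n\log q(X^i).$$
A maximizer exists because $\mathcal P$ is compact. Our loss is $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$.

Throughout, $a\lesssim b$ means $a\le C(\log kn)^Cb$ for a constant $C$ that depends only on $d$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Set
$$a_d=\min\Big\{\frac4{d+3},\frac2{d-1}\Big\},\qquad b_d=\min\Big\{\frac4{d+3},\frac3{d+1}\Big\}.$$

**Theorem 1.** *There is $c_d\in(0,1]$ such that, for $k\le n\le c_dk^d$,*
$$\sup_{p\in\mathcal P}\mathbb E\,h^2(\hat p,p)\asymp(k/n)^{a_d},\qquad \inf_{\tilde p}\sup_{p\in\mathcal P}\mathbb E\,h^2(\tilde p,p)\asymp(k/n)^{b_d},$$
*where the infimum is over all estimators.*

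The theorem combines Theorems 6, 7 and 8 below. The exponents coincide for $d\le5$, and $a_d<b_d$ for $d\ge6$.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| MLE exponent $a_d$ | 4/5 | 2/3 | 4/7 | 1/2 | 2/5 | 1/3 |
| Minimax exponent $b_d$ | 4/5 | 2/3 | 4/7 | 1/2 | 3/7 | 3/8 |

**Sublattices.** A *sublattice* is a nonempty set closed under $\wedge$ and $\vee$. Property (1) is preserved by restriction to a sublattice and by multiplication by a nonnegative function of one coordinate. It is also preserved by marginalization [14].

A *ladder* is a sequence of sublattices, called blocks, in which every point of a block is strictly below every point of the next block in every coordinate. A distribution supported on a ladder satisfies (1) if and only if its restriction to each block does.

Write $\langle S\rangle$ for the smallest sublattice containing $S$. The description below is the classical two-dimensional projection theorem [1, 22].

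**Lemma 2.** *Let $S\subset[k]^d$ be nonempty, with coordinate projections $V_i$. For $v\in V_i$ let $f_{ij}(v)=\min\{u_j:u\in S,\ u_i\ge v\}$. Then*
$$\langle S\rangle=\Big\{x\in\prod_iV_i:\ x_j\ge f_{ij}(x_i)\text{ for all }i\ne j\Big\}. \tag{2}$$
*In particular, the logarithm of the number of sublattices is $\lesssim k$. If $p\in\mathcal P$ and $p\ge a$ on $S$, then $p\ge a^{d^2}$ on $\langle S\rangle$.*

*Proof.* The $f_{ij}$ are nondecreasing, so the right side of (2) is a sublattice containing $S$. If $x$ belongs to it, then for all $i,j$, including $i=j$, there is $u^{ij}\in S$ with $u^{ij}_i\ge x_i$ and $u^{ij}_j\le x_j$. Hence $x=\bigvee_i\bigwedge_ju^{ij}\in\langle S\rangle$. The last claim follows from this formula, since (1) shows that $p(x\wedge y)$ and $p(x\vee y)$ are both at least $p(x)p(y)$. ∎

Restricting a candidate to $\langle X^1,\dots,X^n\rangle$ and renormalizing can only increase its likelihood. This sublattice is thus the support of $\hat p$, and $\log\hat p$ solves a convex program on it.

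**Mixed differences.** A function $g$ on a sublattice $\Lambda$ is *supermodular* if $g(x)+g(y)\le g(x\wedge y)+g(x\vee y)$. Split the coordinates as $(y,z,w)$ and suppose $Y\times Z\times\{w\}\subset\Lambda$. For $y\le y'$ in $Y$ and $z\le z'$ in $Z$, the *mixed difference*
$$\Delta(y,y';z,z')=g(y',z',w)-g(y',z,w)-g(y,z',w)+g(y,z,w)$$
is then nonnegative. It is additive when either interval is subdivided, so it increases with the intervals. Consequently, for chains $y_1\le y_1'\le y_2\le y_2'\le\cdots$ and $z_1\le z_1'\le z_2\le z_2'\le\cdots$,
$$\sum_{a,b}\Delta(y_a,y_a';z_b,z_b')\le4\|g\|_\infty. \tag{3}$$
On a box, nonnegativity of the mixed differences over unit squares is equivalent to supermodularity.

We set
$$\delta=n^{-2}k^{-d},\qquad L=d^2\log(e^2/\delta)\lesssim1,$$
and let $\mathcal S(\Lambda)$ be the set of supermodular functions from $\Lambda$ to $[-L,L]$. A sublattice is *admissible* for $p$ if $p\ge e^{-L}$ on it. In that case $\log p\in\mathcal S(\Lambda)$.

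## 3 Representing totally positive distributions by monotone maps

### 3.1 Charts

A *digit tree* of height $H\ge1$ is a rooted tree with one leaf for each coordinate, all at depth $H$. Let $\gamma_i$ be the set of $H$ non-root vertices on the path to leaf $i$. Place a bit at every non-root vertex and call the configuration $\omega$. Reading the bits along $\gamma_i$, most significant first, gives an integer $z_i(\omega)\in\{0,\dots,2^H-1\}$.

A *chart into $\Lambda$* is a map
$$T(\omega)=\big(\tau_1(z_1(\omega)),\dots,\tau_d(z_d(\omega))\big)$$
that takes its values in $\Lambda$ and in which every $\tau_i$ is nondecreasing. Its *law* $\lambda_T$ is the distribution of $T(\omega)$ when the bits are independent and fair. Norms of functions of $\omega$ refer to this uniform measure.

If the paths are disjoint, a chart applies quantile functions to independent uniform variables. If they begin with a common stem, the stem selects a block and the remaining bits select a point in it. Like the Rosenblatt transformation [21], a chart is a monotone function of independent inputs. It can, however, be described with only $d2^H$ integers and a tree.

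**Proposition 3.** *Let $p\in\mathcal P$ and let $\Lambda$ be admissible for $p$. There is a family $\mathcal T$ of $\lesssim1$ charts into $\Lambda$, each with $2^H\lesssim k$, such that*
$$p(x)\lesssim\max_{T\in\mathcal T}\lambda_T(x)\qquad\text{for all }x\in\Lambda.$$

*Proof.* See Appendix A.1. ∎

### 3.2 Hierarchical expansions

We use a version of the hierarchical differences of sparse grid theory [6], adapted to a digit tree. A *prefix set* $A$ is a set of non-root vertices that contains all non-root ancestors of its elements. There are at most $(H+1)^d$ prefix sets. The *tips* of $A$ are its vertices with no child in $A$, and there are at most $d$ of them.

Let $\omega_A$ be $\omega$ with all bits outside $A$ set to zero, and define
$$E_AG(\omega)=\sum_{S\subset\mathrm{tips}(A)}(-1)^{|S|}G(\omega_{A\setminus S}).$$
Then
$$G=\sum_AE_AG. \tag{4}$$
Indeed, the coefficient of $G(\omega_B)$ on the right is the sum of $(-1)^{|S|}$ over all sets $S$ of highest non-root vertices outside $B$. This sum vanishes unless $B$ contains every non-root vertex.

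Fixing the bits on $A$ divides the configurations into $N_A=2^{|A|}$ *cells* $Q$, each of measure $w_Q=1/N_A$. The function $E_AG$ is constant on each cell. We denote its value there by $c_Q$, and note that $|c_Q|\le2^d\|G\|_\infty$.

The next result bounds $E_AG$ by an envelope that depends on few bits. The envelope is needed for cells too small to be resolved by the sample.

**Proposition 4.** *Let $T$ be a chart of height $H$ into $\Lambda$, let $s\ge0$ be an integer, and suppose $|A|>H+(d-1)s$. There is a prefix set $A'$ with $|A'|\le H+(d-1)s$ and the following property. For every $g\in\mathcal S(\Lambda)$, there is a function $\Phi$, constant on the cells of $A'$, such that*
$$|E_A(g\circ T)|\le\Phi,\qquad\|\Phi\|_1\lesssim4^{-s}.$$
*Consequently, for every prefix set $A$,*
$$\|E_A(g\circ T)\|_1\lesssim(2^H/N_A)^{2/(d-1)}. \tag{5}$$

*Proof.* See Appendix A.2. ∎

These bounds hold for all $g$ in a fixed chart. Adapting the chart to one particular $g$ gives a further estimate, which accounts for the gap between $a_d$ and $b_d$.

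**Proposition 5.** *Let $T$ be a chart of height $H$ into $\Lambda$ and let $g\in\mathcal S(\Lambda)$. There is a chart $T'$ of height $H+1$ into $\Lambda$ with $\lambda_{T'}\ge2^{-d}\lambda_T$ such that, for every prefix set $A$ of its tree,*
$$\|E_A(g\circ T')\|_2^2\lesssim(2^H/N_A)^{3/(d-1)}. \tag{6}$$

*Proof.* See Appendix A.3. ∎

## 4 Risk of the maximum likelihood estimator

Write $PF=\sum_xp(x)F(x)$ and $P_nF=n^{-1}\sum_iF(X^i)$. We use two standard inequalities [5]. Let $Z=\sup_F|(P_n-P)F|$ over a class of functions with $|F|\le b$ and $PF^2\le\sigma^2$. If the class has $m$ elements, Bernstein's inequality gives
$$\mathbb EZ\le C\Big(\sigma\sqrt{\log(2m)/n}+b\log(2m)/n\Big). \tag{7}$$
For any class, Talagrand's inequality gives, with probability at least $1-e^{-t}$,
$$Z\le C\big(\mathbb EZ+\sigma\sqrt{t/n}+bt/n\big). \tag{8}$$
In both, $C$ is universal.

### 4.1 An upper bound in every dimension

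**Theorem 6.** *For all $n\ge k$ and $p\in\mathcal P$, we have $\mathbb E\,h^2(\hat p,p)\lesssim(k/n)^{a_d}$.*

*Proof.* Put $\varepsilon_0=(k/n)^{a_d}$ and $D=n\varepsilon_0$, so that $k\le D\le n$. We may assume $n\ge2^H$ for all charts given by Proposition 3. Otherwise $n\lesssim k$ and the claim is trivial.

*Step 1: truncating the log-likelihood ratio.* With probability at least $1-1/n$, every observation has $p(X^i)\ge\delta$. On this event define
$$\Lambda=\big\langle\{x:\ p(x)\ge\delta,\ \hat p(x)\ge e^{-2}\delta\}\big\rangle.$$
The generating set is nonempty, because $\hat p(X^i)\ge p(X^i)$ for some $i$. By Lemma 2, $\Lambda$ is admissible for both $p$ and $\hat p$.

Let $F=\log(\hat p/p)$ on $\Lambda$ and $F=-2$ elsewhere. At every observation $F\ge\log(\hat p/p)$, so $P_nF\ge0$. Let $h_\Lambda^2$ be the part of the sum $h^2(\hat p,p)$ over $\Lambda$. The inequality $-\log u\ge2(1-\sqrt u)$ yields
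$$-PF\ge h_\Lambda^2+p(\Lambda^c)+\hat p(\Lambda^c)\ge h^2(\hat p,p). \tag{9}$$
For $u\ge-L$ we have $|u|\le(2+L)|e^{u/2}-1|$. Thus $PF^2\le B\,(-PF)$ with $B=(2+L)^2$.

For $\varepsilon\ge\varepsilon_0$ and any $\Lambda$ admissible for $p$, let $\mathcal F_\Lambda$ be the class of functions $f$ such that

- on $\Lambda$, $f$ is a difference of two elements of $\mathcal S(\Lambda)$;
- outside $\Lambda$, $f$ is a constant in $[-2,0]$;
- $Pf^2\le B\varepsilon$.

Put $Z_\Lambda=\sup_{f\in\mathcal F_\Lambda}|(P_n-P)f|$. If $h^2(\hat p,p)>\varepsilon$, then $f=\varepsilon F/(-PF)$ lies in $\mathcal F_\Lambda$ and satisfies $(P_n-P)f\ge\varepsilon$. It therefore suffices to show that $Z_\Lambda<\varepsilon$ for all admissible $\Lambda$ simultaneously.

*Step 2: expanding in charts.* Fix an admissible $\Lambda$ and the charts of Proposition 3. Assign each $x\in\Lambda$ to a chart $T$ with $p(x)\lesssim\lambda_T(x)$. For a cell $Q$ of $T$, let
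$$\psi_Q(x)=\mathbb P\big(\omega\in Q\mid T(\omega)=x\big)$$
if $x$ is assigned to $T$, and $\psi_Q(x)=0$ otherwise. Then $P\psi_Q\lesssim w_Q$.

Call a pair $(T,A)$ a *level*. There are $\lesssim1$ levels, and $\sum_Q\psi_Q\le1$ within each. Applying (4) to $f\circ T$ gives
$$f=c\,\mathbf 1_{\Lambda^c}+\sum_Qc_Q\psi_Q,\qquad|c_Q|\lesssim1.$$
Let $W$ be the maximum of $|(P_n-P)\psi_Q|/\sqrt{w_Q/n}$ over the cells with $w_Q\ge1/n$. Inequality (7), applied to the functions $\psi_Q/\sqrt{w_Q}$, gives $\mathbb EW\lesssim1$. We split the expansion into three parts.

*(a) Fine levels.* Let $f_1$ be the sum over the levels with $N_A>n$. Apply Proposition 4, with the largest $s$ such that $2^{H+(d-1)s}\le n$, to the two supermodular parts of $f$. This gives $|f_1|\le\sum_Q\Phi_Q\psi_Q$, where the sum involves only cells with $w_Q\ge1/n$, the $\Phi_Q$ are nonnegative, and
$$\sum_Q\Phi_Qw_Q\lesssim(k/n)^{2/(d-1)}\le\varepsilon_0.$$
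For these cells $P_n\psi_Q\lesssim(1+W)w_Q$. Hence $|(P_n-P)f_1|\lesssim(1+W)\varepsilon_0$. Since $|f_1|\lesssim1$, we also have $Pf_1^2\lesssim\varepsilon_0$.

*(b) Small coefficients at intermediate levels.* If $D<N_A\le n$, then (5) gives
$$\sum_Q|c_Q|\sqrt{w_Q/n}\lesssim\sqrt{N_A/n}\,(k/N_A)^{2/(d-1)}\le\varepsilon_0. \tag{10}$$
For the last inequality, the middle expression is largest at $N_A=D$ when $d\le5$ and at $N_A=n$ when $d\ge5$. It equals $\varepsilon_0$ there in both cases.

Let $f_2$ collect the terms of these levels with $|c_Q|\sqrt{nw_Q}<1$. By (10), $|(P_n-P)f_2|\lesssim W\varepsilon_0$. Summing over the same terms,
$$Pf_2^2\lesssim\sum c_Q^2w_Q\le\sum|c_Q|\sqrt{w_Q/n}\lesssim\varepsilon_0.$$

*(c) The remaining terms.* The function $f_3=f-f_1-f_2$ has $\lesssim D$ terms from the levels with $N_A\le D$. By (10), it also has $\lesssim D$ terms from the intermediate levels. Moreover $|f_3|\lesssim1$ and $Pf_3^2\lesssim\varepsilon$.

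Rounding its coefficients to multiples of $1/n$ changes $f_3$ by $\lesssim1/n$ uniformly. The rounded functions form a class whose log-cardinality is $\lesssim D$. By (7),
$$\mathbb E\sup_f|(P_n-P)f_3|\lesssim\sqrt{\varepsilon\varepsilon_0}+\varepsilon_0.$$

Together, (a)–(c) give $\mathbb EZ_\Lambda\lesssim\sqrt{\varepsilon\varepsilon_0}$, with an implied factor that does not depend on $\varepsilon$.

*Step 3: a union bound.* By Lemma 2, we can apply (8) with some $t\lesssim k\le D$ and take a union bound over all admissible sublattices. With probability at least $1-1/n$, every one of them satisfies $Z_\Lambda\lesssim\sqrt{\varepsilon\varepsilon_0}$. Choose $\varepsilon\lesssim\varepsilon_0$ large enough that this bound is below $\varepsilon$. Since $h^2\le2$, we obtain $\mathbb E\,h^2(\hat p,p)\le\varepsilon+4/n$. ∎

**Remark 1.** Deleting values that have marginal probability zero changes neither the MLE nor its loss. Hence $k$ can be replaced in Theorem 6 by any bound $k'\ge2$ on the marginal support sizes. The estimator does not need to know $k'$.

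### 4.2 Comparison with the minimax risk

**Theorem 7.** *For $k\le n\le k^d$, there is $c>0$ depending only on $d$ such that*
$$c\,(k/n)^{b_d}\le\inf_{\tilde p}\sup_{p\in\mathcal P}\mathbb E\,h^2(\tilde p,p)\lesssim(k/n)^{b_d}.$$

*Proof.* See Appendix A.4. ∎

Two families of alternatives compete in the lower bound. Both live on a ladder of cubes of side $r$. The first perturbs the log-probabilities throughout each cube by about $r^{-2}$. The second perturbs them by about $r^{-1}$, but only along a hyperplane. The second is harder to estimate when $d\ge6$.

### 4.3 Suboptimality in dimension six and above

**Theorem 8.** *Let $d\ge6$. There is $c_d\in(0,1]$ such that, for $k\le n\le c_dk^d$,*
$$\sup_{p\in\mathcal P}\mathbb E\,h^2(\hat p,p)\gtrsim(k/n)^{2/(d-1)}.$$

*Proof.* See Appendix A.5. ∎

The construction adapts an idea of Kur, Gao, Guntuboyina and Sen [16], who use a piecewise affine approximation of a quadratic in convex regression. Our true log-density has zero interaction between the first two coordinates except on a sparse set of lines. Close to it, the constraint leaves little room to fit sampling noise. Somewhat farther away lies a strictly supermodular function, around which individual observations can be fitted. The resulting gain in likelihood pulls the MLE away from the truth.

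## 5 Conclusions

Total positivity alone reduces the sample size needed to learn a $d$-way table to fixed accuracy from order $k^d$ to nearly order $k$, and the MLE achieves this without modification. Its dependence on the accuracy is optimal up to dimension five and polynomially suboptimal from dimension six onward. Several questions remain.

**Efficient optimal estimation.** For $d\ge6$, the estimator in Theorem 7 selects from an exponentially large cover. We do not know whether a convex penalty added to the likelihood attains the same Hellinger rate.

**Adaptation.** Our bounds are worst-case over $\mathcal P$. They do not show that the unmodified MLE attains the faster rate of [13] on the subclass of well-sampled two-way tables.

**Logarithmic factors.** The powers of the logarithm hidden in $\lesssim$ grow with $d$, and we have not optimized them. It would be interesting to know which logarithms are necessary, especially at the critical dimension $d=5$.

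## Appendix A. Proofs and technical details

### A.1 Proof of Proposition 3

Call a sublattice a *product* if it equals $\Lambda'\times\Lambda''$ for a partition of the coordinates into two nonempty groups.

**Lemma 9.** *For $2\le s\le d$, every sublattice of $[k]^s$ is the union of $\lesssim1$ ladders whose blocks are products.*

*Proof.* Write the sublattice in the form (2). We first turn the inequalities into equations by the usual comparison of leading binary digits. For $i\ne j$, let $t_{ij}(x)$ be the least $t\ge0$ such that
$$\lfloor x_j/2^t\rfloor=\lfloor f_{ij}(x_i)/2^t\rfloor.$$
The array $(t_{ij})$ takes $\lesssim1$ values. Fix one. The corresponding set of points is described by these equations together with conditions on single coordinates. The latter are $x_i\in V_i$ and, when $t_{ij}\ge1$, that the digit of weight $2^{t_{ij}-1}$ is one in $x_j$ and zero in $f_{ij}(x_i)$.

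It thus suffices to treat a nonempty set $\Gamma$ defined by single-coordinate conditions and equations $a(x_i)=b(x_j)$ with $a,b$ nondecreasing. Such a set is a sublattice. If its first coordinate takes only one value, it is a product and we stop. Otherwise choose $c\in\Gamma$ such that $c_1$ is the lower median of those values, and put
$$\Gamma^I=\{x\in\Gamma:\ x_i>c_i\text{ if and only if }i\in I\},\qquad I\subset[s].$$

On $\Gamma^I$, consider an equation linking $i\in I$ to $j\notin I$. Since $a(x_i)\ge a(c_i)=b(c_j)\ge b(x_j)$, it is equivalent to the two conditions $a(x_i)=a(c_i)$ and $b(x_j)=b(c_j)$. Hence $\Gamma^I$ is empty or a product unless $I=\emptyset$ or $I=[s]$. We repeat the procedure on these two sets, discarding empty ones.

The recursion has depth at most $\lceil\log_2k\rceil$. The sets at any one depth are strictly ordered in every coordinate. Therefore the products that arise at a given depth with a given $I$ form a ladder, and so do the sets that stop at a given depth. ∎

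We prove a stronger form of Proposition 3 by induction on the dimension $s$. Let $\mathrm{size}(\Lambda)$ be the sum of the cardinalities of the coordinate projections of $\Lambda$. Given $g_-,g_+:\Lambda\to[-L,L]$, let $\mathcal M$ be the set of distributions on $\Lambda$ proportional to $e^g$, where $g$ is supermodular and both $g-g_-$ and $g_+-g$ are nondecreasing.

*Claim.* There are $\lesssim1$ charts into $\Lambda$, each with $2^H\lesssim\mathrm{size}(\Lambda)$, such that $q\lesssim\max_T\lambda_T$ for all $q\in\mathcal M$ simultaneously.

Taking $g_-=g_+=\log p$ gives the proposition. To prove the claim, assume $\mathcal M\ne\emptyset$, so that $\varphi=g_+-g_-$ is nondecreasing. If $s=1$, then $\Lambda$ is a ladder of single points. If $s\ge2$, use Lemma 9. It suffices to dominate $\mathcal M$ on one ladder $(B_b)$.

*Charts within a block.* A single point has a constant chart of height one. Now let $B_b=\Lambda'\times\Lambda''$, with extreme points $y_{\min},y_{\max}$ and $z_{\min},z_{\max}$. Factor the law of $q$ conditioned on $B_b$ as $q(y\mid z)q(z)$.

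By supermodularity, the increments of $g(\cdot,z)$ between comparable points lie between those of $g_-(\cdot,z_{\min})$ and $g_+(\cdot,z_{\max})$. The function $z\mapsto\log\sum_ye^{g(y,z)}$ is supermodular because marginalization preserves (1). Its increments lie between the smallest and largest increments of the functions $g(y,\cdot)$, hence between those of $g_-(y_{\min},\cdot)$ and $g_+(y_{\max},\cdot)$.

The induction hypothesis gives charts on $\Lambda'$ that dominate all the conditionals, and charts on $\Lambda''$ that dominate all the marginals. For each pair of charts, join the trees at their roots and pad the shorter one with unused digits. This gives $\lesssim1$ charts $T_{b,1},T_{b,2},\dots$ into $B_b$, each with $2^H\lesssim\mathrm{size}(B_b)$, such that
$$q(\,\cdot\mid B_b)\lesssim\max_a\lambda_{T_{b,a}}\qquad\text{for all }q\in\mathcal M.$$

*Weights of the blocks.* Put $\pi_b=1/k+\sup_{q\in\mathcal M}q(B_b)$. We show that $\sum_b\pi_b\lesssim1$. There are at most $k$ blocks, and $\lfloor\varphi\rfloor$ is nonconstant on at most $4L+1$ of them. Group the others into at most $4L+2$ runs according to the value of $\lfloor\varphi\rfloor$.

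The union of a run has a least and a greatest point. The function $g-g_-$ is nondecreasing with increments bounded by those of $\varphi$, so it varies by at most one on the run. With $q_-\propto e^{g_-}$, this gives
$$q(B_b)\le q(B_b\mid\text{run})\le e\,q_-(B_b\mid\text{run}).$$
The suprema therefore sum to at most $e$ over each run, as required.

*Joining the blocks.* Group the charts $T_{b,a}$ by the index $a$, by their digit tree, and by $\lfloor\log_2\pi_b\rfloor$. A digit tree is determined by its height and the numbers $|\gamma_i\cap\gamma_j|$, so there are $\lesssim1$ groups.

Consider a group of $m$ charts, of common height $H$. Attach a stem of $j=\lceil\log_2m\rceil$ bits above their common tree. Let the first $m$ values of the stem select the charts in ladder order, and send any remaining values to the greatest point of the last block. The result is a chart $T$ into $\Lambda$.

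The blocks have disjoint coordinate projections, so
$$2^{j+H}\le2m2^H\lesssim\sum_b\mathrm{size}(B_b)\le\mathrm{size}(\Lambda).$$
Within the group $m\pi_b\lesssim1$, so $\lambda_T\ge2^{-j}\lambda_{T_{b,a}}\gtrsim\pi_b\lambda_{T_{b,a}}$. Since $q(x)\le\pi_b\,q(x\mid B_b)$ on $B_b$, the claim follows. ∎

### A.2 Proof of Proposition 4

Choose $i_0$ to maximize $|A\cap\gamma_i|$, and put
$$\ell_i=|(A\cap\gamma_i)\setminus\gamma_{i_0}|,\qquad\ell=\max_i\ell_i.$$
Since $|A|\le H+(d-1)\ell$, the hypothesis implies $\ell>s$. This is all that we use. Write $G=g\circ T$.

Let $v$ be the highest vertex, possibly the root, at which a path $\gamma_j$ with $\ell_j>s$ leaves the path to $i_0$. Let $\mathcal U$ be the set of vertices of $A$ exactly $s+1$ generations below $v$. Obtain $A'$ from $A$ by deleting these vertices and their descendants. Every path has at most $s$ vertices in $A'\setminus\gamma_{i_0}$. For paths through $v$ this holds by construction, and for the others it holds by the choice of $v$. Thus $|A'|\le H+(d-1)s$.

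Let $y$ denote the coordinates whose paths pass through the child of $v$ on $\gamma_{i_0}$. Let $z$ denote the other coordinates whose paths pass through $v$. Split $\mathcal U=\mathcal U_y\cup\mathcal U_z$ accordingly. Both parts are nonempty, because $\ell_j>s$ and $i_0$ was chosen maximal. Once all bits that are not strictly below $v$ are fixed, $y$ and $z$ depend on disjoint sets of bits and the other coordinates are constant. The properties of mixed differences from Section 2 therefore apply.

*The envelope.* Let $\eta$ be a configuration that vanishes outside $A'$. Define $M(\eta)\ge0$ as the mixed difference of $G$ at $\eta$ for two moves: filling the subtrees rooted at $\mathcal U_y$ with ones, and filling the subtrees rooted at $\mathcal U_z$ with ones.

Pick a tip $a$ of $A$ in a subtree rooted at $\mathcal U_y$, and a tip $b$ in a subtree rooted at $\mathcal U_z$. Then $E_AG(\omega)$ is a signed sum, over $S\subset\mathrm{tips}(A)\setminus\{a,b\}$, of mixed differences in the bits $a$ and $b$. The intervals in the term for $S$ are contained in those of $M(\omega_{A'\setminus S})$. Hence
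$$|E_AG(\omega)|\le\Phi(\omega):=\sum_SM(\omega_{A'\setminus S}),$$
and $\Phi$ depends only on the bits in $A'$.

*Its mean.* Fill the subtrees one at a time. This writes $M$ as a sum of at most $d^2$ mixed differences, each associated with one $u\in\mathcal U_y$ and one $u'\in\mathcal U_z$.

Consider the $s$ bits strictly between $v$ and $u$, and the $s$ bits strictly between $v$ and $u'$. These $2s$ vertices are distinct, belong to $A'$, and are not tips of $A$. Their bits are therefore uniform in $\omega_{A'\setminus S}$. Fix all other bits.

Let the first group of $s$ bits run through its values in increasing binary order. For each value, filling the subtree of $u$ moves $y$ across an interval, and these intervals form a chain. To see this, note that for a coordinate below $u$, a prefix followed by ones is smaller than the next prefix followed by zeros. Any other coordinate of $y$ is unaffected by the filling and reads only an initial segment of the $s$ bits, which is nondecreasing. The same argument applies to $z$ and $u'$.

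By (3), the sum over all $4^s$ settings is at most $4L$. Thus $\|\Phi\|_1\le2^dd^2\cdot4L\cdot4^{-s}$.

Taking $s=\ell-1$, or using the trivial bound if $\ell=0$, gives
$$\|E_AG\|_1\lesssim4^{-\ell} \tag{11}$$
for every $A$. This implies (5), since $\ell\ge(|A|-H)/(d-1)$. ∎

### A.3 Proof of Proposition 5

Call a vertex *private* to $i$ if it lies on $\gamma_i$ and on no other path. Fix $i$ and the non-private bits of $\gamma_i$. The private bits encode an integer $u\in\{0,\dots,N-1\}$, where $N$ is a power of two.

Let $\varphi(u)$ be the change in $g\circ T$ when all bits off $\gamma_i$ go from zero to one. This function is nondecreasing, with total increase at most $4L$. Any mixed difference between a move $u\le u'$ and a move of one bit off $\gamma_i$ is at most $\varphi(u')-\varphi(u)$.

*Recoding the private bits.* We follow the idea of the Gilbert–Moore alphabetic code [10]. For $1\le u<N$ put
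$$\theta_u=\frac{\varphi(u)-\varphi(u-1)}{8L}+\frac1{2N}.$$
These numbers sum to less than one. Starting from zero, lay down consecutive left-open, right-closed intervals of lengths $\theta_u$. In the $u$-th interval, choose a multiple $\xi_u$ of $2^{-\lceil\log_2(1/\theta_u)\rceil}$. The $\xi_u$ are distinct multiples of $1/(2N)$ in $(0,1)$.

Add one private bit. Read the new private bits as a binary fraction $t$, and use $\#\{u:\xi_u\le t\}$ as the old private value. This map is nondecreasing and onto, and it gives each old value probability at least $1/(2N)$.

If $\xi_u$ is interior to a dyadic interval of length $2^{-m}$, then $\theta_u<2^{-m}$. The corresponding intervals lie in the threefold enlargement of that dyadic interval, so their lengths sum to at most $3\cdot2^{-m}$. Consequently, once the first $m$ new private bits are fixed, $\varphi$ varies by at most $24L\,2^{-m}$.

Perform this recoding for every coordinate and every setting of its non-private bits. It preserves the smallest and largest private values, so it leaves the functions $\varphi$ of the other coordinates unchanged. We obtain a chart $T'$ of height $H+1$ with $\lambda_{T'}\ge2^{-d}\lambda_T$.

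*The coefficient bound.* Let $G=g\circ T'$, and define $i_0,\ell_i,\ell$ as in Appendix A.2. For $i\ne i_0$, let $m_i$ be the number of vertices of $A$ private to $i$. Put $m=\max_{i\ne i_0}m_i\le\ell$.

If $m_i=m\ge1$, then the $m$-th private vertex of $i$ is a tip of $A$. The last vertex of $A\cap\gamma_{i_0}$ is another tip, and it lies off $\gamma_i$. Writing $E_AG$ as a signed sum of mixed differences in these two bits gives $\|E_AG\|_\infty\lesssim2^{-m}$. This bound is trivial if $m=0$. With (11),
$$\|E_AG\|_2^2\lesssim2^{-2\ell-m}.$$
A vertex of $A\setminus\gamma_{i_0}$ is either private or lies on at least two paths. Hence
$$|A|-(H+1)\le\sum_{i\ne i_0}\frac{\ell_i+m_i}2\le(d-1)\frac{\ell+m}2\le(d-1)\frac{2\ell+m}3.$$
The last two displays prove (6). ∎

### A.4 Proof of Theorem 7

**Upper bound.** We use the Le Cam–Birgé theorem [3]. If a class is covered by $m$ Hellinger balls of squared radius $\eta$, then some estimator has risk at most $C(\eta+\log(2m)/n)$ over the class.

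Put $D=n(k/n)^{b_d}\ge k$. Given $p$, let $\Lambda=\langle\{p\ge\delta\}\rangle$. This sublattice is admissible, and $p(\Lambda^c)\le n^{-2}$. Take the charts of Proposition 3, modify them by Proposition 5 with $g=\log p$, and expand $\log p$ in each.

We bound the ideal thresholding risk [7] of these expansions. At a level with $N_A=N$, (5) and (6) give
$$\sum_Q\min\{1,nw_Qc_Q^2\}\lesssim\min\Big\{N,\ \sqrt{nN}\,(k/N)^{2/(d-1)},\ n(k/N)^{3/(d-1)}\Big\}\le D. \tag{12}$$
To check the last inequality, write $N=kt^{d-1}$. The three terms become $kt^{d-1}$, $\sqrt{nk}\,t^{(d-5)/2}$ and $nt^{-3}$.

- For $d\le5$, the first increases and the second does not increase. Both equal $D$ at $t=(n/k)^{1/(d+3)}$.
- For $d\ge5$, the second does not decrease and the third decreases. Both equal $D$ at $t=(n/k)^{1/(d+1)}$.

Associate with $p$ a record consisting of $\Lambda$, the charts, and each $c_Q$ rounded toward zero to a multiple of $(nw_Q)^{-1/2}$. The sublattice and the charts take $\lesssim k$ bits to describe. By (12), only $\lesssim D$ rounded coefficients are nonzero, and the position and value of each take $\lesssim1$ bits. The logarithm of the number of records is thus $\lesssim D$.

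By (12) again, rounding changes each expansion by $\lesssim D/n$ in squared $L^2$ norm. Suppose that $p$ and $p'$ have the same record. Both are dominated by the same charts. Using $(\sqrt a-\sqrt b)^2\le\max(a,b)\log^2(a/b)$, we find
$$h^2(p,p')\lesssim n^{-2}+\sum_T\big\|(\log p-\log p')\circ T\big\|_2^2\lesssim D/n.$$
One representative per record gives the required cover.

**Lower bound.** We use Assouad's lemma [23] in the following form. Suppose that $p_\theta$, $\theta\in\{0,1\}^J$, satisfy
$$\eta\|\theta-\theta'\|_1\le h^2(p_\theta,p_{\theta'})\le\frac{\|\theta-\theta'\|_1}{4n}.$$
Then the minimax risk is at least $cJ\eta$ for a universal $c>0$.

For $2\le r\le k$, place $K=\lfloor k/r\rfloor$ copies of $[r]^d$ along the diagonal to form a ladder. In each copy, pair every point having $x_1\ne x_2$ with the point obtained by exchanging these two coordinates. Write $|x|=\sum_ix_i$ in the coordinates of the copy, and consider distributions on the ladder proportional to
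$$\exp\big(\psi(|x|)+\alpha\mathbf 1_S(x)\big).$$
Here $S$ contains one point from each of $J$ designated pairs, as selected by $\theta$. The normalizing constant does not depend on $\theta$.

In both constructions below, the exponent is bounded by a constant depending on $d$. Each differing bit then contributes a quantity of order $\alpha^2/(Kr^d)$ to $h^2$.

1. Take $\psi(u)=u^2/r^2$ and designate all pairs. The unit mixed differences of $\psi(|x|)$ equal $2/r^2$, so (1) holds for $\alpha\le r^{-2}$. Choose $r=\max\{2,\lceil(n/k)^{1/(d+3)}\rceil\}$ and $\alpha=cr^{-2}$ with $c$ small. Assouad's lemma gives a lower bound of order $r^{-4}$, that is, $(k/n)^{4/(d+3)}$.

2. Choose $u_0$ so that the hyperplane $|x|=u_0$ contains at least a fraction $1/(dr)$ of the pairs, and designate only those pairs. Take $\psi(u)=|u-u_0|/r$. The perturbation can decrease a unit mixed difference only when the two middle vertices of the square lie on the hyperplane. The mixed difference of $\psi(|x|)$ is then $2/r$, so (1) holds for $\alpha\le1/r$. Choose $r=\max\{2,\lceil(n/k)^{1/(d+1)}\rceil\}$ and $\alpha=c/r$. The resulting lower bound has order $\alpha^2/r$, that is, $(k/n)^{3/(d+1)}$.

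In both cases $r\le k$, because $n\le k^d$. The larger of the two bounds is the claim. ∎

### A.5 Proof of Theorem 8

Constants denoted by $c$, $c_1$, $c_2$, $c_3$ and $C$ depend only on $d$.

*Step 1: the true distribution.* Let $R=2^J$ be the least power of two with $n\le c_1kR^{d-1}$, where the small constant $c_1$ is fixed below. Choose $c_d$ so that $R\le k$. With $K=\lfloor k/R\rfloor$ and $M=KR^d$, we have $cM\le n\le2c_1M$.

If $R\lesssim1$, then $n\lesssim k$ and the lower bound of Theorem 7 suffices. We may therefore assume that $R$ exceeds any prescribed quantity of the form $C(\log kn)^C$.

Let $\rho=\lfloor c_2\sqrt R\rfloor$ and
$$g_1(x)=-R^{-2}\sum_{i<j}(x_i-x_j)^2.$$
Obtain $g_0$ by replacing the square in the term $(x_1-x_2)^2$ with its piecewise linear interpolant at the multiples of $\rho$. Both functions are supermodular, and $\zeta=g_1-g_0$ satisfies $|\zeta|\le c_2^2/R$. Every unit mixed difference of $g_1$ equals $2/R^2$. Those of $g_0$ in the first two coordinates vanish unless the lower corner of the square has $x_1\equiv x_2\pmod\rho$.

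Let $\Omega=\{0,\dots,R-1\}^d$, and let $\kappa$ clip each coordinate to $[R/4,3R/4]$. Draw a block index $b\in\{0,\dots,K-1\}$ uniformly. Independently, draw $w\in\Omega$ with probability proportional to $e^{g_0(\kappa(w))}$. Let $p$ be the law of
$$X=\kappa(w)+bR(1,\dots,1).$$
It is supported on a ladder. On each block it equals $e^{g_0}$ times a product of univariate functions, so $p\in\mathcal P$. We use block coordinates throughout.

Each pair $(b,w)$ has probability within a constant factor of $1/M$. Clipping gives every corner a constant share of the mass of its block.

For a box $Q\subset\Omega$ in a given block, let $N(Q)$ count the latent observations $(b,w)$ in it. By (7) and the inequalities of Markov and Chebyshev, the following hold with probability at least $1/2$:
$$|N(Q)-\mathbb EN(Q)|\lesssim\sqrt{\#Q}\ \text{ for all such }Q,\qquad n\,|(P_n-P)\zeta|\le2\sqrt n/R. \tag{13}$$
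We work on this event. For large $R$, every box with at least $R^{d-1}$ points has a count within a factor of two of its mean.

*Step 2: a competitor with larger likelihood.* At least $c_3n$ observations lie strictly inside their blocks, where $c_3$ does not depend on $c_1$ or $c_2$. Let $S$ be the set of their locations. Then $p(S)\le Cn/M\le c_3/2$, provided that $c_1$ is small.

The distribution $q\propto p\exp(\zeta+R^{-2}\mathbf 1_S)$ belongs to $\mathcal P$, because the indicator term decreases a unit mixed difference by at most $2/R^2$. Using $\log Pe^F\le PF+PF^2$ for $|F|\le1$, we get
$$nP_n\log\frac qp\ge-\frac{2\sqrt n}R+\frac{c_3n}{2R^2}-n\Big(\frac{c_2^2}R+\frac1{R^2}\Big)^2.$$
For $c_2$ small and $R$ large, the right side is at least $cKR^{d-2}$. Thus $f=\log(\hat p/p)$ satisfies
$$nP_nf\ge cKR^{d-2}. \tag{14}$$

*Step 3: the function $f$ is bounded.* The MLE is supported on the ladder. Its univariate marginals equal the empirical ones, as one sees by multiplying it by $e^{t\mathbf 1\{x_i=v\}}$, renormalizing, and differentiating at $t=0$. By (13), these marginals are within a factor of two of those of $p$. The same holds for the block masses.

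Use a subscript $b$ for conditioning on block $b$. Replacing $\hat p_b$ by $p_b$ preserves (1), so optimality gives
$$\mathrm{KL}(P_{n,b}\,\|\,\hat p_b)\le\mathrm{KL}(P_{n,b}\,\|\,p_b)\le\log\max_x\frac{P_{n,b}(x)}{p_b(x)}.$$
By (13), the maximum is $\lesssim1$. Every corner $x$ of the block has $P_{n,b}(x)\ge c$. Data processing shows that $P_{n,b}(x)\log(1/\hat p_b(x))$ is at most the left side plus $\log2$. Hence $\hat p_b(x)\gtrsim1$ at every corner.

The support of $\hat p_b$ is a sublattice that contains all corners and attains every coordinate value. By (2), it is the whole block.

Move from the least corner to any point $x$, one coordinate at a time. Each increment of $\log\hat p_b$ differs from the corresponding increment along an edge through the least corner by a mixed difference. That mixed difference is bounded by one involving four corners. It follows that $\hat p_b\asymp\prod_iu_i(x_i)$ for some univariate functions $u_i$. Summing out coordinates shows that $\hat p_b$ is comparable, in the sense of $\asymp$, to the product of its marginals. The same is true of $p_b$. We conclude that $\hat p\asymp p$ on the ladder, so $|f|\lesssim1$.

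Let $f_b$ be the function on $\Omega$ obtained by composing $f$ on block $b$ with $\kappa$. Both $f_b+g_0\circ\kappa$ and $g_0\circ\kappa$ are supermodular and $\lesssim1$ in absolute value.

*Step 4: bounding the fitted noise.* Expand $f_b$ by (4) on the digit tree of height $J$ with disjoint paths. Index a prefix set by $t=(t_1,\dots,t_d)$, where $t_i$ is the number of digits of coordinate $i$ that it omits. Its cells are boxes with $2^{|t|}$ points, where $|t|=\sum_it_i$. In this step, $\|\cdot\|$ denotes the sum of absolute values over $\Omega$.

Since $Pf\le0$, (13) and (14) give
$$KR^{d-2}\lesssim n(P_n-P)f\lesssim\sum_b\sum_t2^{-|t|/2}\|E_tf_b\|. \tag{15}$$
If $i\ne j$ and $t_i,t_j<J$, then (3) shows that, for any fixed values of the other coordinates,
$$\sum_{w_i,w_j}|E_tf_b(w)|\lesssim2^{t_i+t_j}. \tag{16}$$
Let $U\ge2$ be a threshold chosen below. Until it is chosen, the implied factors do not depend on $U$.

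Suppose first that $2^{|t|}\ge U$. If at least two entries of $t$ are below $J$, apply (16) to the two smallest. Their sum is at most $2|t|/d\le|t|/3$, so the term in (15) is $\lesssim R^{d-2}U^{-1/6}$. Otherwise $|t|\ge(d-1)J$, and the term is $\lesssim R^{(d+1)/2}\le R^{d-5/2}$. Both estimates use $d\ge6$.

Now suppose that $2^{|t|}<U$. Let $\sigma$ be the largest power of two not exceeding $\rho/U^2$, and assume $R$ is large enough that $\sigma\ge2U$. Tile the $(w_1,w_2)$ plane by dyadic squares $B$ of side $\sigma$. Call $B$ *good* if its threefold enlargement $3B$ lies in the grid and avoids the lines $w_1\equiv w_2\pmod\rho$.

The fraction of squares that are not good is at most $C\sigma/\rho\le CU^{-2}$. By (16) for coordinates 3 and 4, these squares contribute $\lesssim R^{d-2}/U$ to $\|E_tf_b\|$.

For a good square $B$, the mixed differences of $g_0\circ\kappa$ in the first two coordinates vanish on $3B$. Thus $f_b(\cdot,z)$ is supermodular on $3B$ for every value $z$ of the other coordinates. Its mixed difference across $B$ is at most that across any rectangle with one vertex in each corner square of $3B$. Averaging over these rectangles bounds it by
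$$\sigma^{-2}\sum_{(w_1,w_2)\in3B}|f_b(w_1,w_2,z)|.$$
The function $E_tf_b$ is a signed sum of $2^{d-2}$ mixed differences in the first two coordinates, with the other coordinates rounded down. For $(w_1,w_2)\in B$, the rectangles involved lie in $B$ and do not overlap, and each occurs at most $2^{t_1+t_2}$ times. Each rounding of the other coordinates is at most $2^{d+t_3+\dots+t_d}$-to-one. The good squares therefore contribute at most $CU\sigma^{-2}\|f_b\|$.

There are $\lesssim1$ values of $t$, so (15) becomes
$$KR^{d-2}\lesssim KR^{d-2}\big(U^{-1/6}+R^{-1/2}\big)+U\sigma^{-2}\sum_b\|f_b\|.$$

*Step 5: conclusion.* Choose $U\lesssim1$ large enough, and then $R$ large enough, that the first term on the right can be absorbed into the left. For this choice $\sigma^2\gtrsim R$, and hence
$$P|f|\gtrsim M^{-1}\sum_b\|f_b\|\gtrsim\sigma^2/R^2\gtrsim1/R.$$
Since $|f|\lesssim1$,
$$h^2(\hat p,p)=P(e^{f/2}-1)^2\gtrsim Pf^2\ge(P|f|)^2\gtrsim R^{-2}\gtrsim(k/n)^{2/(d-1)}.$$
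This holds on the event (13), which has probability at least $1/2$. ∎
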